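\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{fact}{Fact}

\title{Orthonormal Bases Suffice: Streaming and Distributed\\ Summaries of High $\ell_p$-Leverage Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cormode, Dickens and Woodruff showed that the rows of high $\ell_p$-leverage in an $n\times d$ matrix can be collected deterministically, in one pass and $\poly(d)$ space. Their proof depends on computing an $\ell_p$-well-conditioned basis for every block of the input. We give a proof of a few lines which needs no such construction. Store $b$ rows and repeatedly discard those of small \emph{Euclidean} leverage. A discarded row has leverage at most $2d/b$, while passing from $\ell_2$ to $\ell_p$ on $b$ coordinates costs a smaller power of $b$. One run therefore gives a guarantee for every finite $p\ge1$, and the update time falls from $O(bd^2+bd^5\log b)$ to $O(bd^2)$. Separately, we give an elementary, self-contained proof of the same authors' $\ell_p$-subspace embedding theorem.
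\end{abstract}

\section{Introduction}

When a matrix is too tall to store, a natural summary is a small set of its rows which includes all the influential ones. In the Euclidean norm, influence is measured by the row norms of an orthonormal basis for the column space. In the $\ell_p$ norm it is measured by the row norms of a \emph{well-conditioned basis}, which is much harder to construct.

The key result of Cormode, Dickens and Woodruff \cite[Theorem 3.3]{CDW} is that such a summary can be maintained deterministically in a stream. For fixed $p\in[1,\infty)$ and $\tau>0$, their algorithm returns all rows of $\ell_p$-leverage at least $\tau/\poly(d)$. It uses $\poly(d)$ space and spends $O(bd^2+bd^5\log b)$ time on a block of $b$ rows. The proof has three parts. A theorem of Dasgupta et al.\ \cite{DDHKM}, based on computing an approximate L\"owner--John ellipsoid, supplies a well-conditioned basis for each block. One lemma compares the scores in this basis with the global scores, and another counts the rows with a large local score.

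We show that the first part, which carries most of the difficulty, can be removed. Euclidean leverage is a poor guide to $\ell_p$-leverage in the whole matrix, because for $p>2$ the squares of the two norms on $\R^n$ can differ by a factor $n^{1-2/p}$. In a buffer of $b$ rows the factor is $b^{1-2/p}$. This still grows with the buffer, but half of the buffered rows have Euclidean leverage at most $2d/b$, and
\[
\frac{2d}{b}\cdot b^{1-2/p}=\frac{2d}{b^{2/p}}
\]
is small once $b$ is a large enough polynomial in $d$. So these rows can safely be discarded. For $p\le2$ the change of norm costs nothing.

\medskip\noindent\textbf{Summary of Results.}
Our proofs use only Gram--Schmidt orthogonalization and textbook inequalities.

\noindent\textbf{Section \ref{sec:lev}} contains the main result, Theorem \ref{thm:main}. It gives the guarantee of \cite[Theorem 3.3]{CDW} with $O(bd^2)$ update time, for all choices of the global basis at once. The entire proof consists of Fact \ref{fact} and Appendix \ref{app:main}.

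\noindent\textbf{Section \ref{sec:emb}} recovers the subspace embedding of \cite[Theorem 4.2]{CDW} from the same Fact, with $d^2$ in place of $d^5$ in the update time. The main result does not depend on this section.

\noindent\textbf{Section \ref{sec:inf}} explains why we omit the application to $\ell_\infty$-regression.

\medskip\noindent\textbf{Comparison to Related Work.}
We take the two problems in turn.

\textit{Rows of high leverage:} the scheme of filling and pruning a buffer comes from \cite{CDW}, which in turn follows Frequent Directions \cite{Lib}. Up to a constant in the threshold, our algorithm is the variant called \texttt{Orth} in the experiments of \cite{CDW}, where it serves as the case $p=2$. Our contribution is the observation that this variant proves the theorem for every $p$.

The shortest other route that we know is to replace the local bases by Lewis weights. Kannan et al.\ \cite{KBKW} use these to find $O(d^{\max(1,p/2)}/\varepsilon)$ rows which include every row contributing an $\varepsilon$ fraction of some $\|Ax\|_p^p$. That route needs an iterative algorithm for the weights, its convergence analysis \cite{CP,Lee,Pad}, and an inequality relating the weights to the contributions of rows. Theorem \ref{thm:main} needs none of these, and for fixed $p\ge2$ it attains the same number of rows. The one-pass algorithm in \cite{KBKW} uses online leverage scores and tensor powers; it covers even $p$, and its space bound depends on $\log n$.

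The individual inequalities that we use are well known. Leverage scores computed in a submatrix overestimate the true ones \cite{CLM}, and the comparison of $\ell_2$ with $\ell_p$ scores at the price of a power of the number of rows is recorded in \cite{PWZ}. Closest in spirit is the $\ell_\infty$ coreset of Woodruff and Yasuda \cite{WY}, who also apply a Euclidean test because the stored set is small. They never delete a stored row, and their determinant argument gives a size which depends on $n$ and, for real inputs, on a condition number. We are not aware of an earlier use of the cancellation displayed above for this problem.

\textit{Subspace embeddings:} here we keep the merge-and-reduce tree of \cite{CDW} and use known reweighting iterations. For $p\le2$ the iteration is that of Cohen and Peng \cite{CP}; it also gives Proposition \ref{prop:small}. For $p>2$, the iteration and the idea of averaging and telescoping come from Lee \cite{Lee} and Cohen et al.\ \cite{CCLY}; see \cite{WY} for the resulting $\ell_p$ embeddings. We supply only short direct analyses, which never refer to a fixed point. Other trade-offs are known for integer matrices with bounded entries, both deterministic \cite{WY} and randomized \cite{WWXZ}.

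\section{Preliminaries and Notation}

The input is $A\in\R^{n\times d}$ and $p\in[1,\infty)$ is fixed. As in \cite{CDW}, the degree of $\poly(d)$ may depend on $p$. We write $X_i$ for row $i$ of a matrix $X$, $\col(X)$ for its column space, and $\|X\|_p=(\sum_{i,j}|X_{ij}|^p)^{1/p}$. For $z\in\R^m$ and $1\le p\le r<\infty$ we use the standard inequalities
\begin{equation}\label{eq:norms}
\|z\|_r\le\|z\|_p\le m^{1/p-1/r}\|z\|_r .
\end{equation}

\begin{mydef}[Well-conditioned basis \cite{DDHKM}]
Let $A$ have rank $d$ and let $1/p+1/q=1$. A basis $U=AR$ of $\col(A)$ is \emph{$(\alpha,\beta,p)$-well-conditioned} if $\|U\|_p\le\alpha$ and $\|z\|_q\le\beta\|Uz\|_p$ for all $z\in\R^d$. The parameters $\alpha,\beta$ are required to be $\poly(d)$.
\end{mydef}

This definition is needed only to say what is being proved. We never construct such a basis, and the only property we use is $\|U\|_p\le\alpha$.

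\subsection{Computation Models}

We count words of storage and operations on real numbers, including powers, at unit cost. The \emph{update time} is the time needed to reduce one block of rows to its summary.

\textbf{Streaming:} the rows arrive one at a time in an arbitrary order, and each is read once.

\textbf{Distributed:} the rows are divided among the leaves of a tree. Every node summarizes what it receives and passes the result to its parent, and the root produces the output.

\section{Finding Rows of High Leverage}\label{sec:lev}

We first define the scores that we wish to control, and then the scores that the algorithm computes.

\begin{mydef}
The \emph{$\ell_p$-leverage scores} of $A$ with respect to a well-conditioned basis $AR$ are $w_i=\|(AR)_i\|_p^p$. We use the same notation for an arbitrary $R\in\R^{d\times d}$.
\end{mydef}

\begin{mydef}
Let $B\in\R^{m\times d}$ have any rank, and let the columns of $Q$ be an orthonormal basis of $\col(B)$. The \emph{Euclidean scores} of $B$ are $\lambda_i(B)=\|Q_i\|_2^2$. Gram--Schmidt computes them in $O(md^2)$ time.
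\end{mydef}

\begin{fact}\label{fact}
We have $\sum_i\lambda_i(B)\le d$, and $y_i^2\le\lambda_i(B)\|y\|_2^2$ for all $y\in\col(B)$. The first claim holds because $Q$ has at most $d$ columns, each of unit length. For the second, write $y=Qz$, so that $\|z\|_2=\|y\|_2$, and apply Cauchy--Schwarz to $y_i=Q_iz$.
\end{fact}

\begin{algorithm}[ht]
\caption{Pruning by Euclidean scores}\label{alg}
\begin{algorithmic}[1]
\Require the rows of $A$, and a buffer size $b\ge1$
\State $B\gets$ the empty matrix
\For{each arriving row}
  \State append the row to $B$
  \If{$B$ has $b$ rows}
    \State compute all $\lambda_i(B)$, then delete the rows whose score is at most $2d/b$
  \EndIf
\EndFor
\Ensure $B$ and its Euclidean scores
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes no reference to $p$. The first half of Fact \ref{fact} shows that its buffer never overflows. The second half shows that a deleted row is a small coordinate of every vector in $\col(A)$. This applies in particular to the columns of $AR$, and so bounds $w_i$. The proof is in Appendix \ref{app:main}.

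\begin{thm}\label{thm:main}
Algorithm \ref{alg} is deterministic, makes one pass, and has $O(bd)$ space and $O(bd^2)$ update time. For every $p\in[1,\infty)$ and every $R\in\R^{d\times d}$, each row $i$ missing from its output satisfies
\begin{equation}\label{eq:main}
w_i\le\frac{(2d)^{p/2}}{b^{\min(1,p/2)}}\,\|AR\|_p^p .
\end{equation}
Consequently, for fixed $p$ and $\tau>0$ and any threshold $\delta=\tau/\poly(d)$, the algorithm returns all rows of $\ell_p$-leverage $w_i\ge\delta$ using $\poly(d)$ space.
\end{thm}

\begin{rem}[The scores computed]
As in \cite{CDW}, the output is a superset of the rows of high leverage, and the scores computed along the way are local ones. The guarantee proved there for the local score $\hat w_i$ is $\hat w_i\ge w_i/\poly(d)$. By inequality \eqref{eq:local} below, the same holds here for $\hat w_i=\lambda_i(B)^{p/2}$.
\end{rem}

\begin{rem}[Distributed summaries]
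The proof uses only that each deletion takes place among some $b$ rows of $A$. Every node of a tree can therefore run Algorithm \ref{alg} on the rows it receives, and \eqref{eq:main} holds at the root whatever the depth.
\end{rem}

The parameter $\tau$ is a constant in \cite[Theorem 3.3]{CDW}, so that theorem is now recovered. One may also ask how the space grows as $\tau\to0$. Theorem \ref{thm:main} uses $\poly(d)/\tau$ rows when $p\ge2$, which is the block size in \cite{CDW}, and $\poly(d)/\tau^{2/p}$ rows when $p<2$. An optional refinement makes the dependence linear in the second case as well.

\begin{prop}\label{prop:small}
For $1\le p\le2$, the deletion rule of Algorithm \ref{alg} can be replaced by a deterministic rule, taking $O(bd)$ space and $O(bd^2\log\log b)$ time, under which every deleted row has $w_i\le(4d/b)\|AR\|_p^p$ for all $R$.
\end{prop}

\section{$\ell_p$-Subspace Embeddings}\label{sec:emb}

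The second use of well-conditioned bases in \cite{CDW} is to compress a block to $d$ rows while roughly preserving the $\ell_p$ norm. For this purpose a single orthonormal basis would lose a power of the block size. Logarithmically many bases, each computed after rescaling the rows, are enough.

\begin{lemma}\label{lem:reduce}
Given $B\in\R^{m\times d}$ and $p\in[1,\infty)$, one can deterministically compute, in $O(md^2\log m)$ time and $O(md)$ space, a matrix $S$ with at most $d$ rows such that
\[
\frac{\|Bx\|_p}{\sqrt2\,d}\le\|Sx\|_p\le\|Bx\|_p\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

Applying the lemma at each node of a tree of height $O(1/\gamma)$ gives the next theorem. The condition $d\le n^\gamma$ says that a $d\times d$ summary fits in memory, and is implicit in \cite{CDW}. Both proofs are in Appendix \ref{app:emb}.

\begin{thm}\label{thm:emb}
Let $p\in[1,\infty)$, let $\gamma\in(0,1)$ be constant, and let $d\le n^\gamma$. In the streaming and distributed models, a deterministic one-pass algorithm with $O(n^\gamma d)$ space and $O(n^\gamma d^2\log n^\gamma)$ update time computes a matrix $T$ such that
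\[
d^{-O(1/\gamma)}\|Ax\|_p\le\|Tx\|_p\le\|Ax\|_p\qquad\text{for all }x\in\R^d .
\]
The constant in the exponent does not depend on $p$.
\end{thm}

\section{A Note on $\ell_\infty$-Regression}\label{sec:inf}

Theorem 6.1 of \cite{CDW} states that $\min_x\|Ax-c\|_\infty$ can be solved in one pass to additive error $\varepsilon\|c\|_p$, in $\poly(d)$ space for constant $p$ and $\varepsilon$. We do not claim this application, because it fails as stated for summaries consisting of $\poly(d)$ input rows or $\poly(d,\log n)$ bits. The example is a variant of the standard lower bounds in \cite{AS} and \cite[Theorem 6.2]{CDW}.

By Hoeffding's inequality and a union bound, there is a set $C\subseteq\{\pm1\}^d$ of size $2^{\Omega(d)}$ with $|\langle u,v\rangle|\le d/10$ for distinct $u,v\in C$. Stream the members of a subset $C'\subseteq C$ with target $0$, and then one $v\in C$ with target $1$. Thus $\|c\|_p=1$. Let $\hat x$ be a solution with additive error $1/10$. If $v\notin C'$, then $x=v/d$ has cost at most $1/10$, so $\langle v,\hat x\rangle\ge4/5$. If $v\in C'$, then $x=v/(2d)$ has cost $1/2$, so $\langle v,\hat x\rangle\le3/5$. The state of a deterministic algorithm before the last row therefore determines $C'$, which takes $2^{\Omega(d)}$ bits, while $\log n=O(d)$. This has no bearing on Theorems \ref{thm:main} and \ref{thm:emb}.

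\appendix
\section*{Supplementary Material}

\section{Proofs for Section \ref{sec:lev}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The Euclidean scores of a full buffer sum to at most $d$, so fewer than $b/2$ of them exceed $2d/b$. Each pruning step therefore frees more than half of the buffer, in $O(bd^2)$ time, and at most $b$ rows are ever stored.

Put $r=\max(2,p)$. Suppose that row $i$ is in the buffer $B$ and has Euclidean score $\lambda_i$ there. For $y\in\col(A)$, the restriction $y_B$ to the buffered rows lies in $\col(B)$ and has at most $b$ coordinates. By Fact \ref{fact} and \eqref{eq:norms},
\[
y_i^2\;\le\;\lambda_i\|y_B\|_2^2\;\le\;\lambda_i\,b^{1-2/r}\|y_B\|_r^2\;\le\;\lambda_i\,b^{1-2/r}\|y\|_p^2 .
\]
Raise this to the power $p/2$ and sum over the columns $y$ of $AR$:
\begin{equation}\label{eq:local}
w_i\le\bigl(\lambda_i\,b^{1-2/r}\bigr)^{p/2}\,\|AR\|_p^p .
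\end{equation}
At the moment a row is deleted it has $\lambda_i\le2d/b$. Since $p/r=\min(1,p/2)$, this proves \eqref{eq:main}.

A well-conditioned basis has $\|AR\|_p\le\alpha=\poly(d)$. Take $b$ to be the least integer greater than $((2d)^{p/2}\alpha^p/\delta)^{r/p}$. Then $b=\poly(d)$, and by \eqref{eq:main} every deleted row has $w_i<\delta$. \qed

\subsection{Proof of Proposition \ref{prop:small}}

From here on, zero rows are removed from a block before it is processed, since they have score zero and contribute to no norm. Then $0<\lambda_i\le1$, because $Q_i\ne0$ and $\lambda_i$ is a diagonal entry of the orthogonal projection $QQ^T$.

Let $1\le p\le2$ and $B\in\R^{m\times d}$. Call a positive vector $s\in\R^m$ \emph{valid} if $|y_i|^p\le s_i\|y\|_p^p$ for all $i$ and all $y\in\col(B)$. Write $D_s=\diag(s_i^{1/2-1/p})$.

\begin{lemma}\label{lem:valid}
If $s$ is valid, then $\|D_sy\|_2\le\|y\|_p$ for all $y\in\col(B)$. A valid $s$ with $\sum_is_i\le2d$ can be found using $\lceil\log_2\log_2(2m)\rceil$ computations of Euclidean scores.
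\end{lemma}

\begin{proof}
Let $s$ be valid and let $y\in\col(B)$ have $\|y\|_p=1$. Validity gives $|y_i|^{2-p}\le s_i^{2/p-1}$, so $s_i^{1-2/p}y_i^2\le|y_i|^p$. Summing over $i$ gives $\|D_sy\|_2\le1$, which is the first claim.

Now put $\lambda_i=\lambda_i(D_sB)$. Fact \ref{fact}, applied to $D_sy$, gives $s_i^{1-2/p}y_i^2\le\lambda_i$. Hence the vector with entries $s_i'=s_i^{1-p/2}\lambda_i^{p/2}$ is valid too. By H\"older's inequality and $\sum_i\lambda_i\le d$,
\[
\frac1d\sum_is_i'\le\Bigl(\frac1d\sum_is_i\Bigr)^{1-p/2}.
\]
Start from the all-ones vector, which is valid, and repeat the step $s\mapsto s'$. As $0\le1-p/2\le1/2$, after $t$ steps we have $\frac1d\sum_is_i\le(2m)^{2^{-t}}$. This is at most $2$ for the stated number of steps.
\end{proof}

To prove the proposition, apply the lemma to the full buffer and delete the rows with $s_i\le4d/b$. Fewer than $b/2$ rows remain. A deleted row satisfies $|y_i|^p\le(4d/b)\|y_B\|_p^p\le(4d/b)\|y\|_p^p$ for all $y\in\col(A)$. Summing over the columns of $AR$ gives the bound on $w_i$. \qed

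\section{Proofs for Section \ref{sec:emb}}\label{app:emb}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lem:reduce}}]
Let $\eta=|1/2-1/p|\le1/2$. We first find a diagonal matrix $D$ with
\begin{equation}\label{eq:round}
\|Dy\|_2\le\|y\|_p\le(2d)^\eta\|Dy\|_2\qquad\text{for all }y\in\col(B).
\end{equation}

\emph{Case $p\le2$.} Take $D=D_s$ with $s$ from Lemma \ref{lem:valid}, which gives the left inequality. The right one is H\"older's inequality:
\[
\|y\|_p^p=\sum_is_i^{1-p/2}\bigl(s_i^{1-2/p}y_i^2\bigr)^{p/2}\le(2d)^{1-p/2}\|Dy\|_2^p .
\]

\emph{Case $p>2$.} Let $\theta=1-2/p=2\eta$ and $k=\lceil\log_2(2m)\rceil$. Start from $u_{0,i}=1/m$, and for $0\le t<k$ let $u_{t+1}$ be the vector of Euclidean scores of $\diag(u_{t,i}^{\theta/2})B$. Define
\[
E_t(y)=\sum_iu_{t,i}^\theta\,y_i^2,\qquad
\omega_i=\frac1k\sum_{t<k}u_{t,i}^\theta,\qquad
E(y)=\frac1k\sum_{t<k}E_t(y)=\sum_i\omega_iy_i^2 .
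\]
Each $u_t$ sums to at most $d$, so H\"older's inequality gives $E(y)\le d^\theta\|y\|_p^2$. For the other direction, take $y\in\col(B)$ with $E(y)=1$. Fact \ref{fact} gives $u_{t,i}^\theta y_i^2\le u_{t+1,i}E_t(y)$, that is,
\[
y_i^2\le\frac{u_{t+1,i}}{u_{t,i}}\cdot u_{t,i}^{2/p}\cdot E_t(y).
\]
Take geometric means over $0\le t<k$. The first factor telescopes and contributes at most $m^{1/k}\le2$. The last contributes at most $E(y)=1$, by the AM--GM inequality. Thus $y_i^2\le2g_i^{2/p}$, where $g_i$ is the geometric mean of $u_{0,i},\dots,u_{k-1,i}$. Using AM--GM again,
\[
|y_i|^{p-2}\le2^{p/2-1}g_i^\theta\le2^{p/2-1}\omega_i .
\]
Multiplying by $y_i^2$ and summing gives $\|y\|_p^p\le2^{p/2-1}$, or $\|y\|_p\le2^\eta$. Hence $D=d^{-\eta}\diag(\omega_i^{1/2})$ satisfies \eqref{eq:round}.

In both cases, use Gram--Schmidt to write $DB=QS_0$, where $Q$ has orthonormal columns and $S_0$ has at most $d$ rows. Then $\|S_0x\|_2=\|DBx\|_2$. Let $S=S_0$ if $p>2$, and $S=d^{-\eta}S_0$ otherwise. By \eqref{eq:norms},
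\[
d^{-\eta}\|DBx\|_2\le\|Sx\|_p\le\|DBx\|_2 .
\]
Together with \eqref{eq:round}, this gives distortion $(2d^2)^\eta\le\sqrt2\,d$. The work consists of $O(\log m)$ orthogonalizations, and only the current weights and their running average need to be stored between them.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:emb}}]
Suppose first that $d\ge2$ and $n^\gamma\ge d^2$, and put $m=\lceil n^\gamma\rceil$. Place blocks of at most $m$ rows at the leaves of a tree of arity $\lfloor m/d\rfloor\ge\lfloor\sqrt m\rfloor\ge m^{1/4}$. This tree has $h=O(1/\gamma)$ levels. Each node stacks its inputs, which have at most $m$ rows in total, and applies Lemma \ref{lem:reduce}. The quantity $\|Xx\|_p^p$ is additive when matrices $X$ are stacked, so stacking introduces no further distortion. By induction on the level, the output $T$ of the root satisfies
\[
(\sqrt2\,d)^{-h}\|Ax\|_p\le\|Tx\|_p\le\|Ax\|_p .
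\]
In a stream we hold one unfinished node per level, in $O(hmd)$ space, and each block triggers at most $h$ reductions. As $h$ is constant, the stated bounds follow.

Two boundary cases remain. If $d=1$, maintain $\|A\|_p^p$ exactly and output $T=\|A\|_p$. If $d\le n^\gamma<d^2$, maintain $A^TA$ in $O(d^2)$ space and finally factor it as $S_0^TS_0$, with $S_0\in\R^{d\times d}$, in $O(d^3)$ time. Then $\|S_0x\|_2=\|Ax\|_2$. By \eqref{eq:norms}, a rescaling of $S_0$ has distortion at most $\sqrt{nd}\le d^{1/\gamma+1/2}$.
\end{proof}

\end{document}
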